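# Exact Minimax Margin Bounds for a Known Input Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Margin bounds control the error of a linear classifier through the quantity $k=m\gamma^2$, where $m$ is the sample size and $\gamma$ is the margin. The known bounds are tight only up to constant factors, so they leave open what error can actually be attained at a given $k$. This paper settles the question for separable data and a learner that knows the distribution of unlabeled inputs. For every $k\ge 1$ the dimension-free minimax error is $1/(2ek)$, up to an additive $1/m$. The optimum is attained by a one-pass perceptron preconditioned with the input distribution. It is also attained, to within any factor $1+\eta$, by posterior sampling from a suitable prior. When $k$ is fixed and $m\to\infty$, a deterministic linear classifier attains it with high probability. Without unlabeled data we prove the bound $(1+O(1/m))/(4k)$, which is asymptotically within a factor $e/2$ of optimal.

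## 1 Introduction

Margin bounds explain how a linear classifier can generalize from fewer examples than it has weights. Their order of magnitude is now well understood. Behind the effort to tighten them lies a more basic question: given the margin and the sample size, how small can the error be made, and which learning bias achieves this? We answer this question for separable data and a known input distribution.

Let $D$ be a distribution on pairs $\langle x,y\rangle$ with $x\in R^d$, $\|x\|\le 1$ and $y\in\{-1,1\}$. For $0<\gamma\le1$, say that $D$ *has margin* $\gamma$ if some unit vector $w$ satisfies $y(w\cdot x)\ge\gamma$ almost surely. Let $S$ be an IID sample of $m\ge1$ pairs from $D$, and put $k=m\gamma^2$. We write $\ell(f,D)$ for the error rate of a classifier $f$. A Gibbs classifier $Q$ is a distribution on classifiers, and $\ell(Q,D)$ is its average error rate.

McAllester [17], building on Langford and Shawe-Taylor [14], used a Gaussian prior to associate a Gibbs classifier $Q$ with each weight vector. For $k\ge1$, with probability at least $1-\delta$, the following holds for every weight vector whose margin on the sample exceeds $\gamma$.

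$$\ell(Q,D)\le\frac{1+\sqrt{2\ln k}+2\ln k}{k}+O\left(\sqrt{\frac{\ln (m/\delta)}{m}}\right)\tag{1}$$

He proposed comparing such bounds in the thermodynamic limit, in which $k$ stays fixed and $m$ grows. In this limit a bound becomes a single number for each $k$, and tightness up to a constant factor does not determine that number.

Larsen and Schalburg [15] found the optimal order of the bounds that hold for all weight vectors simultaneously, matching a lower bound of Grønlund, Kamma and Larsen [8]. In the separable case this order is $\ln(ek)/k$. Particular algorithms avoid the logarithm. The leave-one-out argument of Vapnik and Chervonenkis [22] bounds the expected error of the support vector machine by $1/((m+1)\gamma^2)$. Hanneke and Kontorovich [9] recently proved a high-probability bound of order $1/k+\ln(1/\delta)/m$ for it.

Randomized prediction saves a factor of two. The loss bound for the passive-aggressive algorithm [4], with a random stopping time and the random threshold of Lemma 3 below, gives the following.

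$$\mathrm E\,\ell(Q,D)\le\frac{1}{2(m+1)\gamma^2}\tag{2}$$

We know of no better dimension-free bound, with or without unlabeled data. No argument that applies to all exchangeable sequences can improve the constant in (2). Indeed, $m+1$ orthonormal points with random labels have $\gamma^2=1/(m+1)$, and every rule misclassifies the last of them with probability $1/2$. This rules out the usual leave-one-out and mistake-bound arguments.

Let $R(m,\gamma)$ be the least expected error that a learner can guarantee, over all dimensions and all $D$ with margin $\gamma$, when it is given $S$ and the marginal distribution of $x$. This is the fixed-distribution model of learning [2, 7]. Our main result is the following, for all $k\ge 1$.

$$\frac1{2ek}-\frac1m\;\le\;R(m,\gamma)\;\le\;\frac1{2ek}\tag{3}$$

The lower bound comes from the classical example of randomly labeled orthonormal vectors [22, 6]. The contribution is the upper bound, which says that no geometry is harder than this example. General VC classes behave differently. For them the same example gives the leading constant $1/(2e)$, but the correct distribution-free constant is $1$ [11, 16].

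The algorithm behind (3) does not need to know $\gamma$, and its guarantee extends to nonseparable data at the cost of a hinge loss term. The marginal can be replaced by $u$ unlabeled points at the cost of a factor $1+m/(u+1)$. Given the marginal, we also construct a deterministic linear threshold classifier $f$ satisfying the following with probability at least $1-\delta$.

$$\ell(f,D)\le\frac1{2ek}+\frac{15\sqrt{\ln(3m/\delta)}}{m^{1/6}}\tag{4}$$

In the thermodynamic limit with $k\ge1$, no learner can improve on (4). Unlike (1), bounds (3) and (4) concern the output of a particular learner, and they use the margin of $D$ rather than that of the sample.

One attraction of the PAC-Bayesian approach is that it expresses the learning bias as a prior. We show that the optimal bias can also be expressed this way. For each marginal there is a prior on unit vectors such that a single draw from the posterior meets the upper bound in (3) for every target, to within any factor $1+\eta$. We also prove the analogue of (3) for any number of classes.

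Finally, let $R_0(m,\gamma)$ be the minimax error of learners that see only $S$. An average of support vector machines trained on subsamples gives the following for $k\ge1$.

$$\frac1{2ek}-\frac1m\;\le\;R_0(m,\gamma)\;\le\;\frac{1+O(1/m)}{4k}\tag{5}$$

This asymptotically halves (2). We do not determine $R_0$ exactly, nor the limit of $R$ for $k<1$.

## 2 The Contraction Theorem

In this section $D$ need not be separable and weight vectors need not have unit norm. Define

$$p=\frac1{m+1},\qquad q=1-p,\qquad c_m=pq^m .$$

Since $(1+1/m)^m<e<(1+1/m)^{m+1}$, we have

$$\frac1{e(m+1)}<c_m<\frac1{em}.\tag{6}$$

Let $\sigma(s)=\max(-1,\min(1,s))$ and $s_+=\max(s,0)$. We use the clipped square loss and the hinge loss,

$$L(v)=\mathrm E\,(y-\sigma(v\cdot x))^2,\qquad h(w)=\mathrm E\,(1-y(w\cdot x))_+ .$$

If $D$ has margin $\gamma$, then some $w$ with $\|w\|=1/\gamma$ has $h(w)=0$. We also use the vectors

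$$U=\mathrm E\,[yx],\qquad M(v)=\mathrm E\,[\sigma(v\cdot x)\,x].$$

The vector $U$ is unknown to the learner. The map $M$ depends only on the marginal of $x$. For $0\le t\le m$ define

$$\beta_t=1-\frac{t}{2m},\qquad F_t(v)=\beta_t v+(1-\beta_t)\frac{M(v)}{p}.$$

The algorithm starts at $v_0=0$. On the $t$-th pair $\langle x_t,y_t\rangle$ it moves to the solution $v_t$ of

$$F_t(v_t)=F_t(v_{t-1})+\big(y_t-\sigma(v_{t-1}\cdot x_t)\big)x_t .\tag{7}$$

Since $\sigma$ is continuous and nondecreasing, $M$ is the gradient of a convex function. Since $\beta_t\ge1/2$, the map $F_t$ is the gradient of a strongly convex function. It is therefore a bijection of $R^d$ with a Lipschitz inverse, and (7) is solved by one strongly convex minimization.

Update (7) is a form of mirror descent [19]. Its increment is that of the GLM-tron [13], and building a mirror map from the loss is familiar from statistical preconditioning [20]. What is particular to (7) is the schedule $\beta_t$, which makes a certain distance contract by the factor $q$ at every step.

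**Theorem 1.** *For every distribution $D$ with $\|x\|\le1$ and every $w\in R^d$, the last iterate of (7) satisfies*

$$\mathrm E\,L(v_m)\le c_m\|w\|^2+4h(w).$$

The proof uses two lemmas. The first is the only place where the relation between the labels and $w$ enters.

**Lemma 1.** *For all $v$ and $w$ we have $L(v)\le (w-v)\cdot(U-M(v))+2h(w)$.*

*Proof.* Fix $\langle x,y\rangle$ and let $r=1-\sigma(y(v\cdot x))$. Then $0\le r\le2$ and $y-\sigma(v\cdot x)=yr$. If $r>0$ then $1-y(v\cdot x)\ge r$. Hence

$$\begin{aligned}(y-\sigma(v\cdot x))\,(w-v)\cdot x&=r\,(y(w\cdot x)-1)+r\,(1-y(v\cdot x))\\&\ge-2(1-y(w\cdot x))_++r^2 .\end{aligned}$$

Taking expectations gives the lemma. □

We measure progress against a target that moves from $w$ to the midpoint of $w$ and $U/p$. Define

$$\zeta_t=\beta_tw+(1-\beta_t)\frac Up-F_t(v_t).$$

**Lemma 2.** *For $1\le t\le m$, conditionally on the first $t-1$ pairs, we have*

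$$\mathrm E\,\|\zeta_t\|^2\le q\,\|\zeta_{t-1}\|^2+2h(w).$$

*Proof.* Let $a=w-v_{t-1}$, $b=(U-M(v_{t-1}))/p$ and $\Delta=a-b$. Let $\xi$ be the last term of (7). The definitions give

$$\zeta_{t-1}=b+\beta_{t-1}\Delta,\qquad \zeta_t=b+\beta_t\Delta-\xi .$$

We have $\mathrm E\,\xi=pb$. Since $\|x_t\|\le1$, Lemma 1 gives

$$\mathrm E\,\|\xi\|^2\le L(v_{t-1})\le p\,b\cdot(b+\Delta)+2h(w).$$

It follows that

$$\begin{aligned}\mathrm E\,\|\zeta_t\|^2-2h(w)&\le\|b+\beta_t\Delta\|^2-2p\,b\cdot(b+\beta_t\Delta)+p\,b\cdot(b+\Delta)\\&=q\|b\|^2+(2q\beta_t+p)\,b\cdot\Delta+\beta_t^2\|\Delta\|^2 .\end{aligned}\tag{8}$$

Because $\beta_{t-1}=\beta_t+1/(2m)$ and $q/m=p$, the middle coefficient equals $2q\beta_{t-1}$. Because $\beta_{t-1}\le1$, we also have

$$\frac{\beta_t^2}{\beta_{t-1}^2}\le\left(1-\frac1{2m}\right)^2\le e^{-1/m}\le q .$$

So the right side of (8) is at most $q\|b+\beta_{t-1}\Delta\|^2$. □

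*Proof of Theorem 1.* We have $\zeta_0=w$, so Lemma 2 gives

$$\mathrm E\,\|\zeta_m\|^2\le q^m\|w\|^2+\frac{2h(w)}p .$$

Now let $a=w-v_m$ and $b=(U-M(v_m))/p$. Since $\beta_m=1/2$ we have $\zeta_m=(a+b)/2$, and therefore $a\cdot b\le\|\zeta_m\|^2$. Lemma 1 then gives $L(v_m)\le p\|\zeta_m\|^2+2h(w)$. Taking expectations completes the proof. □

## 3 Optimal Gibbs Classifiers

This section converts Theorem 1 into a bound on the error rate and shows that the bound is optimal. For $v\in R^d$, let $Q(v)$ be the Gibbs classifier that draws $\tau$ uniformly from $[-1/2,1/2]$ and predicts the sign of $v\cdot x+\tau$.

**Lemma 3.** *For every $v$ we have $\ell(Q(v),D)\le L(v)/2$.*

*Proof.* Let $s=y(v\cdot x)$. The probability of an error on $\langle x,y\rangle$ is $\min(1,(1/2-s)_+)$, and we must bound it by $(1-\sigma(s))^2/2$. For $|s|\le1$ this follows from $(1-s)^2/2=1/2-s+s^2/2$. For $|s|>1$ it is immediate. □

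Theorem 1 and Lemma 3 give the following for every $D$ and every $w$.

$$\mathrm E\,\ell(Q(v_m),D)\le\frac{c_m}2\|w\|^2+2h(w)\tag{9}$$

The matching lower bound is essentially due to Vapnik and Chervonenkis [22]; see also [6, Chapter 14]. A proof is given in the appendix.

**Lemma 4 (Vapnik and Chervonenkis).** *Let $n=\lfloor\gamma^{-2}\rfloor\le m+1$, and consider any learner, possibly randomized, that is given $S$ and the marginal.*

*(a) For some $D$ with margin $\gamma$, its expected error is at least $(n-1)c_m/2$. If $n=m+1$, this improves to $nc_m/2$.*

*(b) For each $\delta\in(0,1)$ there is a $D$ with margin $\gamma$ on which, with probability at least $1-\delta$, its error is at least $(n-1)c_m/2-2\sqrt{\ln(2/\delta)/m}$.*

Formula (9) and Lemma 4(a) give the main theorem.

**Theorem 2.** *If $(m+1)\gamma^2\ge1$, the minimax error for a known marginal satisfies*

$$\frac{c_m}{2\gamma^2}-c_m\;\le\;R(m,\gamma)\;\le\;\frac{c_m}{2\gamma^2}.$$

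*The upper bound is an equality when $(m+1)\gamma^2=1$.*

By (6), the upper bound is at most $1/(2ek)$. For $k\ge1$ the lower bound is at least

$$\frac1{2ek}-\frac1{2e(m+1)}-\frac1{em}\;\ge\;\frac1{2ek}-\frac1m .$$

This proves (3).

The support vector machine without an offset does not attain (3). Take an integer $n<\gamma^{-2}$ with $n\le m+1$, and $n$ positively labeled unit vectors whose pairwise inner products all equal a sufficiently small negative number. These points have margin $\gamma$. Give $n-1$ of them mass $p$ each. The learned vector is a nonzero nonnegative combination of sampled points, so it misclassifies every unseen point. Its expected error is at least $(n-1)c_m$. For the largest allowed $n$, this is twice the optimum in the thermodynamic limit.

The marginal can be replaced by a finite unlabeled sample.

**Corollary 1.** *Suppose the learner is given $S$, together with $u$ further independent unlabeled points and the test point. There is a prediction rule whose probability of error, for every $D$ with margin $\gamma$, is at most*

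$$\left(1+\frac m{u+1}\right)\frac1{2ek}.$$

*Proof.* Let $N=m+u+1$ and let $Z_1,\ldots,Z_N$ be all the pairs, of which only the first $m$ have visible labels. Let $\hat D$ be their empirical distribution. It has margin $\gamma$, and the learner knows its marginal.

Draw $j_1,\ldots,j_m$ independently and uniformly from $\{1,\ldots,N\}$. Using only these indices, choose a permutation $\pi$ with $\pi(j_t)\le m$ for all $t$. Run (7) on $Z_{\pi(j_1)},\ldots,Z_{\pi(j_m)}$ with the marginal of $\hat D$, and predict with $Q(v_m)$.

The reordered sequence $Z_{\pi(1)},\ldots,Z_{\pi(N)}$ is IID and independent of the indices. Conditionally on it, the training pairs are IID from $\hat D$. By (9), the expected error averaged over the $N$ points is at most $1/(2ek)$. The last $u+1$ points enter the rule symmetrically, so each has expected error at most $N/(u+1)$ times this amount. □

We next express the optimal learning bias as a prior. Fix a marginal, and consider the unit vectors $w$ with $|w\cdot x|\ge\gamma$ almost surely. We assume that there is at least one. Two such vectors whose labelings differ with positive probability are at distance at least $2\gamma$. So there are only finitely many labelings, and we choose representatives $w_1,\ldots,w_J$.

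Let $P$ be a prior with full support on these vectors. *Posterior sampling* draws a vector from $P$ conditioned on consistency with $S$, and classifies with that vector. Let $\epsilon_j(P)$ be its expected error when the labels come from $w_j$. Haussler, Kearns and Schapire [10] bounded the prior average of this error in terms of VC dimension. The following is a sharp margin version, together with a guarantee for every individual target.

**Theorem 3.** *Every such prior satisfies $\sum_jP_j\,\epsilon_j(P)\le c_m/(2\gamma^2)$. For every $\eta>0$ there is a prior, depending only on the marginal, $m$, $\gamma$ and $\eta$, such that*

$$\max_j\epsilon_j(P)\le(1+\eta)\frac{c_m}{2\gamma^2}.$$

*Proof.* Draw the target from $P$. Given $S$ and a test input $x$, the true label and the predicted label are independent and identically distributed. They differ with probability $\mathrm{Var}(y\mid S,x)/2$. The conditional mean minimizes square loss, so

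$$\sum_jP_j\,\epsilon_j(P)=\tfrac12\mathrm E\,\mathrm{Var}(y\mid S,x)\le\tfrac12\mathrm E\,(y-\sigma(v_m\cdot x))^2\le\frac{c_m}{2\gamma^2}.$$

The last step applies Theorem 1 to each target.

For $\alpha$ in the probability simplex, define $P^\alpha_j=(\alpha_j+\eta/J)/(1+\eta)$. The vector $\epsilon(P^\alpha)$ is continuous in $\alpha$ by bounded convergence. Consider the map that sends $\alpha$ to the Euclidean projection of $\alpha+\epsilon(P^\alpha)$ onto the simplex. By Brouwer's theorem it has a fixed point $\alpha$. At this point $(\alpha'-\alpha)\cdot\epsilon(P^\alpha)\le0$ for every $\alpha'$ in the simplex. Hence

$$\max_j\epsilon_j(P^\alpha)\le\sum_j\alpha_j\,\epsilon_j(P^\alpha)\le(1+\eta)\sum_jP^\alpha_j\,\epsilon_j(P^\alpha),$$

and the first part applies. □

The argument extends to $K\ge2$ classes. Following Crammer and Singer [5], say that $D$ has multiclass margin $\gamma$ if some $K\times d$ matrix $W$ of unit Frobenius norm satisfies $(Wx)_y-(Wx)_j\ge\gamma$ for all $j\ne y$, almost surely. For $K=2$ this margin is $\sqrt2$ times the binary margin.

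**Theorem 4.** *Let $\gamma\le1$ and $m\gamma^2\ge K/(K-1)$. For a known marginal, the minimax error over distributions with multiclass margin $\gamma$ lies between $c_m/\gamma^2-2c_m$ and $c_m/\gamma^2$. Its thermodynamic limit is therefore $1/(ek)$, for every $K$.*

*Proof.* Represent $y$ by the basis vector $\mathbf e_y\in R^K$, and let $\sigma$ now be Euclidean projection onto the probability simplex. This map is the gradient of a convex function and satisfies

$$\|\sigma(s)-\sigma(s')\|^2\le(\sigma(s)-\sigma(s'))\cdot(s-s').$$

The margin condition gives $\sigma(Wx/\gamma)=\mathbf e_y$. Define $U=\mathrm E[\mathbf e_yx^T]$, $M(V)=\mathrm E[\sigma(Vx)x^T]$ and $L(V)=\mathrm E\|\mathbf e_y-\sigma(Vx)\|^2$. The displayed inequality gives Lemma 1 for the comparator $W/\gamma$, with $h=0$ and the Frobenius inner product. Use the increment $(\mathbf e_{y_t}-\sigma(V_{t-1}x_t))x_t^T$ in (7). The proofs of Lemma 2 and Theorem 1 are then unchanged, and give $\mathrm E\,L(V_m)\le c_m/\gamma^2$.

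Let $\mu=\sigma(V_mx)$, and predict each class $j$ with probability at least $(2\mu_j-\|\mu\|^2)_+$. To see that this is possible, suppose that $i$ of these numbers are positive and that the corresponding $\mu_j$ sum to $s$. Their total is $2s-i\|\mu\|^2\le2s-s^2\le1$. The error probability is at most $1-2\mu_y+\|\mu\|^2=\|\mathbf e_y-\mu\|^2$, which proves the upper bound. The lower bound is proved in the appendix. □

## 4 Optimal Deterministic Classifiers

Replacing a Gibbs classifier by its majority vote can double the error. Standard confidence amplification also loses a constant factor. Either loss would destroy the optimality of (3), and this section avoids both. The construction rests on the blowing-up phenomenon [1], and it is not computationally efficient.

We use McDiarmid's inequality [18]. Suppose that a function of independent variables changes by at most $b_i$ when the $i$-th variable is changed. Then the probability that it exceeds its mean by at least $s$ is at most $\exp(-2s^2/\sum_ib_i^2)$. The same bound holds for the lower tail.

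**Theorem 5.** *Let $\delta\in(0,1)$ and $\eta=m^{-1/6}\sqrt{\ln(3m/\delta)}$. There is a randomized learner which, given $S$ and the marginal, outputs a single classifier $f(x)=\mathrm{sign}(v\cdot x+\tau)$. For every $D$ with $\|x\|\le1$, with probability at least $1-\delta$,*

$$\ell(f,D)\le\inf_w\left(\frac{\|w\|^2}{2em}+2h(w)\right)+15\eta .$$

*In particular, (4) holds when $D$ has margin $\gamma$.*

*Proof.* We may assume $\eta\le1/4$. Let $B$ be the infimum in the statement. Taking $w=0$ shows that $B\le2$. Put $\Lambda=\ln(3m/\delta)$ and $\rho=\lfloor\sqrt{2m\Lambda}\rfloor$.

Hold out $\lceil\eta m\rceil$ pairs, leaving $n\ge(1-2\eta)m$ training pairs. Form an array with $n$ rows and $m^2$ columns. In row $i$, place the $i$-th training input in an independent, uniformly random column $j_i^*$. Fill all other positions with independent draws from the marginal.

Consider every sequence obtained by replacing at most $\rho$ training pairs, each by an input from the same row carrying either label. There are at most $(2m^3)^\rho$ such sequences. Run (7), with horizon $n$, on each of them. Combine each output $v$ with each threshold $\tau=-1/2+(i-1/2)/m$, for $1\le i\le m$. From this list return a classifier with the fewest held-out errors.

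For the analysis, give each added input a hidden label drawn from $D$ conditionally on that input. The array then consists of IID pairs, and $j^*$ is uniform and independent of it. For a choice $j$ of one column in each row, let $g(j)$ be the error of $Q(v_n)$ trained on the selected pairs. Let $\bar g$ be the average of $g(j)$ over all $j$. By (6) and (9),

$$\mathrm E\,\bar g\le(1+4\eta)B\le B+8\eta .$$

Changing one entry of the array changes $\bar g$ by at most $m^{-2}$, and there are at most $m^3$ entries. So $\bar g\le B+9\eta$, except with probability at most $e^{-2m\eta^2}\le\delta/3$.

Now fix the array and let $G=\{j:g(j)\le\bar g+1/m\}$. By Markov's inequality $G$ has uniform measure at least $1/(m+1)\ge e^{-\Lambda}$. Let $H$ be the Hamming distance from $j^*$ to $G$. The lower tail bound gives

$$e^{-\Lambda}\le\mathrm P[H=0]\le\exp\big(-2(\mathrm E\,H)^2/n\big),$$

so $\mathrm E\,H\le\sqrt{m\Lambda/2}$. By the upper tail bound, $H\le\rho$ except with probability at most $e^{-\Lambda}\le\delta/3$.

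When $\bar g\le B+9\eta$ and $H\le\rho$, some listed sequence is a member of $G$ with its hidden labels. Its Gibbs error is at most $B+10\eta$. For each pair $\langle x,y\rangle$ the error indicator is monotone in $\tau$, so averaging over the $m$ listed thresholds changes this error by at most $1/m$. Thus some listed classifier has error at most $B+11\eta$.

The list is independent of the held-out pairs. Its length $T$ satisfies

$$\ln(6T/\delta)\le2\Lambda+3\rho\Lambda\le7\sqrt m\,\Lambda^{3/2}=7m\eta^3 .$$

By McDiarmid's inequality and a union bound, every held-out error is within $2\eta$ of its true value, except with probability at most $2Te^{-8m\eta^3}\le\delta/3$. The returned classifier therefore has error at most $B+15\eta$. □

Theorem 5 and Lemma 4(b) determine the number of labels required.

**Corollary 2.** *Fix $0<\epsilon<1/(2e)$ and $0<\delta<1$, and suppose the marginal is known. As $\gamma\to0$, the least sample size that guarantees error at most $\epsilon$ with probability $1-\delta$, for all $D$ with margin $\gamma$, is*

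$$\frac{1+o(1)}{2e\,\epsilon\,\gamma^2}.$$

*Proof.* Let $k^*=1/(2e\epsilon)>1$. If $m\gamma^2\to k>k^*$, Theorem 5 gives the guarantee. If $m\gamma^2\to k\in(1,k^*)$, Lemma 4(b) shows that every learner fails on some $D$ with probability tending to one. A learner can discard examples, so smaller samples also fail. □

## 5 Learning Without Unlabeled Data

This section proves (5). The lower bound follows from (3), since $R_0\ge R$. For the upper bound we average over subsamples [3]. Soloff, Barber and Willett [21] showed that such averaging makes bounded algorithms stable on arbitrary data. We use the same idea, but getting below (2) requires us to exploit independence.

Assume that $D$ has margin $\gamma$, and represent each pair by $z=yx$. For a subsample $T$, let $w_T$ be the shortest vector with $w_T\cdot z\ge1$ for all $z\in T$. This is the hard-margin support vector machine. Let $\bar v_s$ be the average of $w_T$ over all subsamples of $S$ of size $s$. After discarding at most five pairs we may assume that $6$ divides $m$. Let $\bar v$ be the average of $\bar v_s$ over $m/2\le s<2m/3$.

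**Theorem 6.** *If $D$ has margin $\gamma$ and $6$ divides $m$, then*

$$\mathrm E\,\ell(Q(\bar v),D)\le\frac1{4k}\left(1+\frac{113}m\right).$$

*Proof.* Choose $w$ with $\|w\|=1/\gamma$ and $w\cdot z\ge1$ almost surely. The vector $w_T$ is the projection of the origin onto a convex set containing $w$, so $w_T\cdot(w-w_T)\ge0$. Equivalently,

$$\|w_T-w/2\|\le\frac1{2\gamma}.\tag{10}$$

Let $z$ be a fresh point. Define $\bar v_s^+$ and $\bar v^+$ in the same way as $\bar v_s$ and $\bar v$, with $z$ added to every subsample. Then $\bar v^+\cdot z\ge1$, so

$$\mathrm E\,L(\bar v)\le\mathrm E\,(1-\bar v\cdot z)_+^2\le\mathrm E\,\|\bar v^+-\bar v\|^2 .\tag{11}$$

Put $\tilde v_s=\mathrm E[\bar v_s^+\mid S]$ and write

$$\bar v_s^+-\bar v_s=(\bar v_s^+-\tilde v_s)+(\tilde v_s-\bar v_{s+1})+(\bar v_{s+1}-\bar v_s).\tag{12}$$

Fix $s$, and apply the Hoeffding decomposition [12] to the support vector machine on $s+1$ points. This expresses $w_T$ as $\sum_{I\subseteq T}\phi_{|I|}(I)$. Each $\phi_j$ is symmetric and has mean zero in each argument, so terms with different index sets are orthogonal. Let $\nu_j=\binom{s+1}j\mathrm E\|\phi_j\|^2$. By (10),

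$$\sum_{j\ge1}\nu_j=\mathrm E\,\|w_T-\mathrm E\,w_T\|^2\le\frac1{4\gamma^2}.$$

A fixed set of $j$ sample indices lies in a random subsample of size $s$ with probability $\pi_{s,j}=\binom sj/\binom mj\le(s/m)^j$. The first term of (12) is therefore $\sum_{I\subseteq S,\,|I|\le s}\pi_{s,|I|}\,\phi_{|I|+1}(I,z)$. Orthogonality gives

$$\mathrm E\,\|\bar v_s^+-\tilde v_s\|^2=\sum_{j=0}^{s}\pi_{s,j}\,\frac{j+1}{s+1}\,\nu_{j+1}\le\frac1{2m\gamma^2}.\tag{13}$$

Here each coefficient is at most $2/m$. For $j=0$ this follows from $s\ge m/2$. For $j\ge1$ the coefficient is at most $(j+1)(2/3)^{j-1}/m\le2/m$.

For the second term of (12), note that $\pi_{s+1,j}-\pi_{s,j}=\pi_{s+1,j}\,j/(s+1)$. Let $\theta=(s+1)/m$, which lies in $[1/2,2/3]$. Then $j^2\theta^{j-2}\le9$ for all $j\ge1$, so

$$\mathrm E\,\|\tilde v_s-\bar v_{s+1}\|^2=\sum_{j=1}^{s+1}\frac{j^2\,\pi_{s+1,j}}{(s+1)^2}\,\nu_j\le\frac9{4m^2\gamma^2}.\tag{14}$$

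Now average (12) over the $m/6$ values of $s$. The third term telescopes, and by (10) its average has norm at most $6/(m\gamma)$. The first term has conditional mean zero given $S$, while the other two are functions of $S$. Formulas (13) and (14) therefore give

$$\mathrm E\,\|\bar v^+-\bar v\|^2\le\frac1{2m\gamma^2}+\left(\frac{3/2+6}{m\gamma}\right)^2\le\frac1{2k}\left(1+\frac{113}m\right).$$

The theorem follows from (11) and Lemma 3. □

In the thermodynamic limit with $k\ge1$, knowing the marginal can thus reduce the minimax error by at most a factor $e/2<1.36$. Whether it reduces the error at all remains open.

## 6 Appendix: Proofs of the Lower Bounds

*Proof of Lemma 4.* Take $n$ orthonormal inputs $x^1,\ldots,x^n$. Give the first $n-1$ mass $p$ each, and give the last one the remaining mass. Assign independent uniform labels $y^1,\ldots,y^n$. The unit vector $n^{-1/2}\sum_iy^ix^i$ has margin $n^{-1/2}\ge\gamma$, and the marginal does not depend on the labels.

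Condition on the sample and on the learner's randomness. The labels of the unseen inputs are still independent and uniform. So the error probabilities of the output on these inputs are independent variables in $[0,1]$, each with mean at least $1/2$.

Let $N$ be the number of unseen inputs among the first $n-1$. Then $\mathrm E\,N=(n-1)q^m$, and the expected error is at least $p\,\mathrm E\,N/2=(n-1)c_m/2$. If $n=m+1$, the last input also has mass $p$ and can be counted. Some fixed labeling does at least as badly as the average, which proves (a).

For (b), put $s=\sqrt{m\ln(2/\delta)/2}$. Changing one sample point changes $N$ by at most one. So $N\ge\mathrm E\,N-s$, except with probability at most $\delta/2$. Since $N\le m$, the errors on these $N$ inputs sum to at least $N/2-s$, except with probability at most $\delta/2$. When both bounds hold, the error rate is at least

$$\frac{(n-1)c_m}2-\frac{3ps}2\;\ge\;\frac{(n-1)c_m}2-2\sqrt{\frac{\ln(2/\delta)}m}.$$

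This event has probability at least $1-\delta$ on average over the labelings, and hence for some fixed labeling. □

*Proof of the lower bound in Theorem 4.* Let $\kappa=1-1/K$ and $n=\lfloor1/(\kappa\gamma^2)\rfloor$. The assumptions give $1\le n\le m$. Use the marginal above, with labels drawn independently and uniformly from the $K$ classes.

Let $W$ map $x^i$ to $\mathbf e_{y^i}-\mathbf 1/K$, where $\mathbf 1$ is the all-ones vector. Every score gap equals $1$, and $\|W\|_F^2=n\kappa\le\gamma^{-2}$. After normalizing $W$, the multiclass margin is therefore at least $\gamma$. Any learner misclassifies an unseen input with probability at least $\kappa$. So for some labeling its expected error is at least $\kappa(n-1)c_m\ge(\gamma^{-2}-2)c_m$. □
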